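# DIFFERENTIABILITY AND MEAN VALUE THEOREMS FOR ORDER LIPSCHITZ OPERATORS, WITH CONVERSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when order Lipschitz mappings into a vector lattice $V$ obey Rademacher's theorem, Clarke's gradient formula and the mean value theorem. Let $V$ be a separable Banach lattice, or an order complete lattice with a metrizable Daniell topology and a normal cone. Then each of these theorems holds if and only if the principal ideals of the order completion of $V$ are $L_\infty$ spaces of finite measures. Otherwise $V$ contains an order Lipschitz curve that is nowhere order differentiable, and a nonconstant one whose generalized gradient is $\{0\}$ everywhere. For arbitrary order complete lattices, the mean value theorem is characterized by a covering condition. For order complete lattices with a strictly positive functional, whether Rademacher's theorem forces the same $L_\infty$ structure is independent of ZFC.

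*2020 Mathematics subject classification*: Primary 49J52, 46A40; Secondary 46B42, 46G05, 03E35.

## 1. Introduction and summary

Two facts tie Clarke's generalized gradient [4] to the function from which it is computed. It is generated by true derivatives, which exist almost everywhere by Rademacher's theorem, and it bounds the increments of the function by Lebourg's mean value theorem [9]. Kusraev [7], Thibault [18], Papageorgiou [11] and Reiland [13, 14] extended the definition to mappings into vector lattices by taking the upper limit of the difference quotients in the sense of order. Reiland [13] proves that the resulting set of operators is nonempty, convex and equicontinuous, and uses it to state Kuhn–Tucker conditions. His results do not say whether either of the two facts survives.

In this paper we show that the answer depends on the range lattice. Both facts hold for $c$ and $L_2[0,1]$, the ranges in Examples 1 and 3 of [13]. Both fail for $C[0,1]$, the range in its Example 2. Theorem 1 characterizes the order complete lattices in which the mean value theorem holds. Theorem 2 treats separable Banach lattices, and order complete metrizable Daniell lattices with a normal cone. In these classes even the weakest forms of the two facts force the range to be a lattice of measurable functions, in the sense of condition (M) below. Theorem 3 shows that, for order complete lattices with a strictly positive functional, the corresponding converse of Rademacher's theorem cannot be decided in ZFC.

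The sufficiency of (M) is an application of Fubini's theorem, and generalized differentials built from Gâteaux derivatives were studied by Thibault [19]. Our main concern is necessity, where the closest earlier work is on Boolean algebras. Farah and Zapletal [6] proved that, among suitably definable ccc quotients of the Borel algebra, essentially only the measure algebra fails to make the ground model reals null. They used Christensen's theorem on pathological submeasures [3] and Shelah's theorem on Souslin forcing [16]. Theorem 2 is a differential counterpart of their dichotomy, and its two cases adapt ideas of Christensen and Shelah, respectively. The link with differentiation, the construction of curves in lattices that are not order complete, and Theorem 3 appear to be new. The two set-theoretic hypotheses in Theorem 3 were contrasted by Larson [8], who proved them incompatible.

Section 2 states the results. Section 3 contains the proofs, which require no knowledge of forcing, and some examples. Section 4 is a summary.

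## 2. Main results

**2.1. DEFINITIONS.** Throughout, $V$ is a real Archimedean vector lattice, $\hat V$ is its order completion, and $V_u$ is the ideal generated by $u\ge0$. All order limits are taken in $\hat V$. The set $U$ is open in a Banach space $X$.

DEFINITION 1. A mapping $f:U\to V$ is *locally order Lipschitz* if each point of $U$ has a neighborhood on which
$$|f(x)-f(x')|\le\|x-x'\|\,u \tag{2.1}$$
for some $u\in V_+$. An *order Lipschitz curve* is a mapping $\mathbb R\to V$ that satisfies (2.1) globally.

This agrees with [13, Definition 1], which requires $\lambda^{-1}[f(x+\lambda y)-f(x)]\in[m,M]$ for $x$ near the point, $\|y\|\le\delta$ and small $\lambda>0$. Indeed, taking $\|y\|=\delta$ gives (2.1) with $u=\delta^{-1}(|m|\vee|M|)$, and the converse is clear.

DEFINITION 2. For such $f$ put
$$f^\circ(\bar x;y)=\inf_{\varepsilon>0}\ \sup_{\|x-\bar x\|<\varepsilon,\ 0<\lambda<\varepsilon}\lambda^{-1}[f(x+\lambda y)-f(x)].$$
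The *generalized gradient* $\partial f(\bar x)$ is the set of linear $T:X\to\hat V$ with $T\le f^\circ(\bar x;\cdot)$. The mapping $f$ is *order differentiable* at $x$ if, for each $y$, the upper and lower order limits of $\lambda^{-1}[f(x+\lambda y)-f(x)]$ as $\lambda\to0$ have a common value $\nabla f(x)y$, and this value is linear in $y$.

Every $T\in\partial f(\bar x)$ satisfies $|Ty|\le\|y\|u$, so it is automatically continuous in the setting of [13]. By the Hahn–Banach–Kantorovich theorem, $f^\circ(\bar x;y)=\max\{Ty:T\in\partial f(\bar x)\}$.

We compare six properties of $V$.

**(M)** Every principal ideal of $\hat V$ has a strictly positive order continuous linear functional. Equivalently, each is lattice isomorphic to $L_\infty(\mu)$ for a finite measure $\mu$.

**(G)** Whenever $X$ is separable and $\gamma$ is a nondegenerate Gaussian measure on $X$, every locally order Lipschitz $f:U\to V$ is order differentiable $\gamma$-almost everywhere. Moreover, for every set $D$ of differentiability points that is $\gamma$-conull in $U$,
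$$f^\circ(\bar x;y)=\inf_{\varepsilon>0}\ \sup\{\nabla f(x)y: x\in D,\ \|x-\bar x\|<\varepsilon\}\qquad(\bar x\in U,\ y\in X). \tag{2.2}$$

**(R)** Every order Lipschitz curve in $V$ is order differentiable almost everywhere.

**(D)** Every order Lipschitz curve in $V$ is order differentiable at some point.

**(MV)** For every Banach space $X$, every locally order Lipschitz $f:U\to V$ and every segment $[a,b]\subset U$,
$$f(b)-f(a)\le\sup_{x\in[a,b]}f^\circ(x;b-a).$$

**(C)** Every order Lipschitz curve in $V$ with $\partial f(t)=\{0\}$ for all $t$ is constant.

Clearly (G) $\Rightarrow$ (R) $\Rightarrow$ (D) and (MV) $\Rightarrow$ (C).

**2.2. CHARACTERIZATIONS.** The obstruction to the mean value theorem is the following.

DEFINITION 3. Let $V$ be order complete and $S\subset[0,1)$. A *small cover* of $S$ in $V$ consists of an element $u>0$, a number $\theta<1$, and countably many pairs $(I_i,c_i)$, with $I_i$ a bounded real interval and $c_i$ a component of $u$, such that
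$$\sum_{i\in F}|I_i|\,c_i\le\theta u\quad\text{for all finite }F,\qquad \sup\{c_i:t\in I_i\}=u\quad\text{for all }t\in S.$$

THEOREM 1. *For an order complete vector lattice $V$, each of* (MV) *and* (C) *is equivalent to the absence of a small cover of $[0,1)$ in $V$. These conditions follow from* (D).

A vector topology on $V$ is *Daniell* if every net decreasing to $0$ converges to $0$. The cone is *normal* if the order convex neighborhoods of $0$ form a base.

THEOREM 2. *Suppose that either*

(a) *$V$ is a separable Banach lattice, or*

(b) *$V$ is order complete and has a metrizable Daniell vector topology with a normal cone.*

*Then* (M), (G), (R), (D), (MV) *and* (C) *are equivalent.*

REMARK. In (a) the lattice need not be order complete, and the curves violating (D) and (C) take their values in $V$ itself. In (b) local convexity is not assumed.

**2.3. AN INDEPENDENCE RESULT.** Every separable Banach lattice has a strictly positive linear functional. It is natural to ask whether such a functional can replace the hypotheses of Theorem 2. The answer involves two principles of set theory.

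A *medial limit* is a positive linear functional $m$ on $\ell_\infty$ that extends the ordinary limit and has the following property. For every uniformly bounded sequence $(\phi_j)$ of measurable functions on a complete probability space, $\omega\mapsto m((\phi_j(\omega))_j)$ is measurable and has integral $m((\int\phi_j)_j)$. Mokobodzki proved that the continuum hypothesis yields a medial limit [10].

The *filter dichotomy* states that, for every proper filter $\mathcal F$ on $\mathbb N=\{1,2,\dots\}$ containing the cofinite sets, there is a finite-to-one $p:\mathbb N\to\mathbb N$ such that $p(\mathcal F)=\{B:p^{-1}B\in\mathcal F\}$ is either the cofinite filter or an ultrafilter. It is consistent relative to ZFC [2].

THEOREM 3. (a) *Assume the filter dichotomy. If $V$ is order complete and has a strictly positive linear functional, then* (M), (G) *and* (R) *are equivalent.*

(b) *Assume that a medial limit exists. Then some nonzero order complete Banach lattice with a strictly positive linear functional satisfies* (G) *but has no nonzero positive order continuous functional.*

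*Hence, if ZFC is consistent, it neither proves nor refutes that* (R) *implies* (M) *for order complete lattices with a strictly positive linear functional.*

## 3. Examples and proofs

**3.1. PRELIMINARIES.** We use the standard representation theory of vector lattices [15]. For $u>0$ identify $\hat V_u$ with $C(K)$, where $K$ is compact and extremally disconnected and $u=1$. The components of $u$ are the indicators of clopen sets. "For quasi-all $k$" means "for all $k$ outside a meager subset of $K$."

Each bounded Borel function $\phi$ on $K$ agrees at quasi-all points with a unique $[\phi]\in C(K)$. The lattice supremum of a bounded subset of $C(K)$ agrees at quasi-all points with its pointwise supremum.

For an order Lipschitz mapping $f$ into $C(K)$ write $f_k(x)=f(x)(k)$. The last fact gives the *pointwise principle*: for fixed $x$ and $y$,
$$f^\circ(x;y)(k)=f_k^\circ(x;y)\quad\text{for quasi-all }k.$$
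The same holds for the upper and lower limits of the difference quotients at $x$. The exceptional set depends on $x$ and $y$.

If $V$ is a Banach lattice or is order complete, and $u\in V$, then $V_u=C(L)$ for a compact space $L$. The embedding into $C(K)$ is composition with a continuous surjection $\pi:K\to L$, and $L=K$ in the order complete case. By order density, every nonempty open subset of $K$ contains the preimage of a nonempty open subset of $L$. Thus preimages of dense open sets are dense, and images of closed nowhere dense sets are nowhere dense.

LEMMA 1. *Suppose that* (M) *fails and that order bounded disjoint families in $V$ are countable.*

(a) *There is $0<u\in V$ such that every positive Radon measure on the corresponding space $K$ is concentrated on a meager $F_\sigma$ set.*

(b) *Suppose also that $V$ is a Banach lattice or is order complete, and has a strictly positive functional. Then there are continuous functions $1\ge w_1\ge w_2\ge\dots\ge0$ on $L$ whose zero sets are nowhere dense and have dense union.*

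The countability hypothesis is automatic when $V$ has a strictly positive functional.

PROOF. (a) Choose $e$ such that $\hat V_e$ has no strictly positive order continuous functional. Take a maximal disjoint family of nonzero components $e_i$ of $e$ whose ideals do have one. The family is countable, by order density. If $\sup e_i=e$, a weighted sum of the functionals would contradict the choice of $e$. So there is $u\in V$ with $0<u\le e-\sup e_i$.

The ideal $\hat V_u$ has no nonzero positive order continuous functional. Such a functional would be strictly positive on its carrier, which contains a nonzero component of $e$, contrary to maximality.

Given a positive Radon measure on $K$, choose a meager $F_\sigma$ set of largest measure. The restriction of the measure to the complement vanishes on closed nowhere dense sets. It is therefore order continuous, because the pointwise infimum of a net decreasing to $0$ in $C(K)$ vanishes at quasi-all points. Hence this restriction is zero.

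(b) The functional is represented by a measure of full support on $L$, which lifts to a positive measure on $K$. By (a) there are closed nowhere dense sets $Z_n\subset K$ with $\bigcup\pi(Z_n)$ dense in $L$. A maximal disjoint family of nonempty cozero sets in $L\setminus\pi(Z_n)$ is countable. Its union is thus a dense cozero set $\{v_n>0\}$, with $0\le v_n\le1$. Put $w_n=\min(v_1,\dots,v_n)$. ∎

**3.2. PROOFS FOR SECTION 2.2.** We first convert small covers into curves. The alternating construction in (b) follows the classical method of Zahorski [20].

PROPOSITION 1. *Let $V$ be order complete and let $S$ have a small cover in $V$.*

(a) *If $S=[0,1)$, then* (C) *fails.*

(b) *If $S$ is invariant under $t\mapsto2t \bmod 1$, then some order Lipschitz curve is order differentiable at no point of $S+\mathbb Z$.*

PROOF. Let $C_i\subset K$ be the clopen set corresponding to $c_i$. For every $k$, the intervals $I_i$ with $k\in C_i$ have total length at most $\theta$. Each $t\in S$ lies in one of them for quasi-all $k$. After slightly enlarging the intervals and $\theta$, we may assume that the intervals are open.

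We use one observation twice. Suppose $\phi_k:\mathbb R\to[-1,1]$ is measurable and $F(t,k)=\int_0^t\phi_k$ is Borel in $k$. Then $f(t)=[F(t,\cdot)]$ is an order Lipschitz curve. For quasi-all $k$ we have $f_k=F(\cdot,k)$ on the rationals, and hence everywhere.

(a) Let $G_k=\mathbb Z+\bigcup\{I_i:k\in C_i\}$ and $\phi_k=1-1_{G_k}$. Approximation by finite subfamilies shows that $F(t,\cdot)$ is Borel. We have $f(1)-f(0)\ge(1-\theta)u$. For each $t$, however, $f_k$ is constant near $t$ for quasi-all $k$. Hence $f^\circ(t;\cdot)=0$.

(b) Split each $I_i\cap[0,1)$ into disjoint half-open dyadic intervals, so that we may assume all $I_i$ are of this form. Let $\mathcal D_k$ consist of the maximal members of $\{I_i:k\in C_i\}$. These are disjoint, and their total length is some $q=q(k)\le\theta$. In particular each has length at most $1/2$.

Let $\sigma_I$ be the increasing affine map of $[0,1)$ onto $I$, and define
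$$\mathcal D_k^0=\{[j,j+1):j\in\mathbb Z\},\qquad \mathcal D_k^{n+1}=\{\sigma_I(J):I\in\mathcal D_k^n,\ J\in\mathcal D_k\}.$$
Put $G_k^n=\bigcup\mathcal D_k^n$ and $\phi_k=\sum_{n\ge0}(-1)^n1_{G_k^n\setminus G_k^{n+1}}$. Each set $\{k:I\in\mathcal D^n_k\}$ is Borel, so the observation applies. The mean of $\phi_k$ over any $I\in\mathcal D_k^n$ is
$$(-1)^n\sum_{j\ge0}(-1)^j(q^j-q^{j+1})=(-1)^n\frac{1-q}{1+q}.$$

Fix $t\in S+\mathbb Z$. For quasi-all $k$, the fractional parts of all the numbers $2^jt$, $j\ge0$, lie in $\bigcup\mathcal D_k$. By induction, $t$ then lies in an interval of $\mathcal D_k^n$ for every $n$, and this interval has length at most $2^{-n}$. The mean over it is a convex combination of difference quotients of $f_k$ at $t$. Put $\kappa=(1-\theta)/(1+\theta)$. By the pointwise principle, the difference quotients of $f$ at $t$ have upper limit at least $\kappa u$ and lower limit at most $-\kappa u$. ∎

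PROOF OF THEOREM 1. By Proposition 1, each of (C) and (D) excludes a small cover of $[0,1)$. It remains to produce such a cover when (MV) fails for some $f$, $a$ and $b$.

By compactness, one constant in (2.1) serves near all points of $[a,b]$. Thus $v=\sup_{x\in[a,b]}f^\circ(x;b-a)$ exists. The mapping
$$h(t)=f(a+t(b-a))-f(a)-tv$$
satisfies (2.1) on $[0,1]$ for some $u$, and $h(1)\not\le0$. After restricting to a clopen subset of $K$, we may assume $h(1)\ge2\delta u$ for some $\delta>0$.

For a dyadic interval $I=[r,s)\subset[0,1)$, let $B_I$ be the closure of the open set $\{k:h_k(s)-h_k(r)<\delta|I|\}$. Put $C_I=B_I\setminus\bigcup_{J\supsetneq I}B_J$. These sets are clopen.

Fix $t\in[0,1)$. By the definition of $v$, the slopes of $h$ over the dyadic intervals shrinking to $t$ have upper order limit at most $0$. Hence $\bigcup_{I\ni t}C_I=\bigcup_{I\ni t}B_I$ is dense.

Now fix $k$. The intervals $I$ with $k\in C_I$ are disjoint. If finitely many of them have total length $q$, then, since $h_k$ is $1$-Lipschitz,
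$$2\delta\le h_k(1)\le\delta q+(1-q).$$
Thus $q\le1-\delta$, and the pairs $(I,1_{C_I})$ form a small cover. ∎

Say that $K$ has the *Fubini property* if the following holds for every complete probability space $(\Omega,\Sigma,P)$ and every $N\in\Sigma\otimes\mathrm{Borel}(K)$: the section $N_\omega$ is meager for almost all $\omega$ if and only if the section $N^k$ is null for quasi-all $k$.

PROPOSITION 2. *Let $V$ be order complete. If every element of $V$ lies in a principal ideal $C(K)$ for which $K$ has the Fubini property, then* (G) *holds. In particular,* (M) *implies* (G).

PROOF. By separability of $X$ we may work on one ball. After subtracting a constant and rescaling, we may assume that $f$ maps into such a space $C(K)$ and that each $f_k$ is $1$-Lipschitz.

Let $N$ be the set of $(x,k)$ such that $f_k$ is not Gâteaux differentiable at $x$. This set is product measurable, since differentiability can be tested with rational increments on a countable dense rational subspace. Real Lipschitz functions are Gâteaux differentiable $\gamma$-almost everywhere [12], so each $N^k$ is null. Hence $N_x$ is meager for almost all $x$. At such points $f$ is order differentiable, by the pointwise principle.

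Let $B$ be a small open ball about $\bar x$, and put $v=\sup_{x\in D\cap B}\nabla f(x)y$. Apply the Fubini property in the other direction to
$$\{(x,k)\notin N:x\in B,\ \nabla f_k(x)y>v(k)\}.$$
For quasi-all $k$ we obtain $\nabla f_k(x)y\le v(k)$ almost everywhere in $B$.

Fix such a $k$, and let $z$ lie in the Cameron–Martin space of $\gamma$, which is dense in $X$. Translations by multiples of $z$ preserve null sets. Integration along lines therefore gives
$$f_k(x+\lambda z)-f_k(x)\le\lambda\,(v(k)+\|z-y\|)\qquad(\lambda>0;\ x,\ x+\lambda z\in B)$$
for almost all $x$, and by continuity for all $x$. Letting $z\to y$ yields $f^\circ(\bar x;y)\le v$. The opposite inequality in (2.2) is immediate.

Finally, let $\ell$ be a strictly positive order continuous functional on $C(K)$. Then $E\mapsto\ell([1_E])$ is a finite Borel measure whose null sets are exactly the meager Borel sets. Fubini's theorem gives the Fubini property. ∎

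PROOF OF THEOREM 2. If (M) holds, then Proposition 2 and Theorem 1, applied to $\hat V$, give all the other properties. Suppose that (M) fails. We must show that (D) and (C) fail.

*Case* (b). Let $(W_n)$ be a base of order convex neighborhoods of $0$. For an order bounded disjoint family $(v_\alpha)$ in $V_+$, the net $\sup_{\alpha\notin F}v_\alpha$, with $F$ finite, decreases to $0$. So each $W_n$ contains all but finitely many $v_\alpha$, and the family is countable. Take $u$ and $K$ from Lemma 1(a).

Let $\mathcal C_n$ be the family of clopen sets $C$ with $1-1_C\in W_n$. Any Radon probability $\mu$ on $K$ gives mass greater than $1-4^{-n}$ to some closed nowhere dense set $Z$. The indicators of the clopen sets disjoint from $Z$ increase to $1$. Hence $\mu(C)<4^{-n}$ for some $C\in\mathcal C_n$.

It follows that the convex hull of $\{1_C:C\in\mathcal C_n\}$ meets the open convex set $\{v\in C(K):\max v<4^{-n}\}$. Otherwise a separating functional, suitably normalized, would be a probability giving every $C\in\mathcal C_n$ mass at least $4^{-n}$.

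Choose a finite convex combination $\sum_i\alpha_{ni}1_{C_{ni}}<4^{-n}$ with $C_{ni}\in\mathcal C_n$, and partition $[0,1)$ into intervals $I_{ni}$ of lengths $\alpha_{ni}$. For each $t\in[0,1)$, the element $1-\sup\{1_{C_{ni}}:t\in I_{ni}\}$ lies in every $W_n$ and so is $0$. We have obtained a small cover with $\theta=1/3$, and Theorem 1 applies.

*Case* (a). Take $u$, $L$ and $(w_n)$ from Lemma 1(b). Below, $\|\cdot\|$ is the norm of $V$, and $d(t)$ is the distance from $t$ to $\mathbb Z$.

*Step 1.* For $0<r\le1$, let $\mathcal A_r$ be the set of continuous $\chi:[0,1]\to[0,1]$ with compact support in $(0,r)$. For $x\in C(L)$ put
$$\delta_n(x)=\inf_r\ \sup_{\chi\in\mathcal A_r}\|x\,\chi(w_n)\|.$$
Then $|\delta_n(x)-\delta_n(x')|\le\|x-x'\|$. We claim that if $x\ge0$ and $x\ne0$, then $\delta_n(x)>0$ for infinitely many $n$.

Suppose instead that $\delta_n(x)=0$ for all $n\ge n_0$, and let $\psi_j(s)=\min(1,(js-1)^+)$. For fixed $n\ge n_0$, the increasing sequence $x\psi_j(w_n)$ is norm Cauchy. Its limit lies between its terms and $x$. The limit therefore agrees with $x$ on the dense set $\{w_n>0\}$, and so equals $x$.

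We can thus choose $y_n=x(1-\psi_{j_n}(w_n))$ with $\sum_{n\ge n_0}\|y_n\|<\|x\|$. Let $y=\sum_{n\ge n_0}y_n\in V$. The function $x\wedge y\in C(L)$ agrees with $x$ on each zero set $\{w_n=0\}$ with $n\ge n_0$. These sets have dense union, so $x\le y$. This contradicts $\|y\|<\|x\|$.

*Step 2.* Let $(x_j)$ be dense in $C(L)$ for the norm of $V$. Define $1=r_1>r_2>\cdots$ recursively. Given $r_i$, choose for all $j,n\le i$ a function $\chi_{ijn}\in\mathcal A_{r_i}$ with
$$\|x_j\chi_{ijn}(w_n)\|>\delta_n(x_j)-1/i.$$
Then choose $r_{i+1}\in(0,r_i/2)$ below all their supports.

Let $O\subset L$ be nonempty and open, and take a nonzero $x\ge0$ in $C(L)$ that vanishes off $O$. Suppose $\delta_n(x)=3\delta>0$, and choose $j$ with $\|x-x_j\|<\delta$. For all large $i$ we have $\|x\chi_{ijn}(w_n)\|>\delta-1/i>0$. Thus, for infinitely many $n$, the set $w_n(O)$ meets $(r_{i+1},r_i)$ for all large $i$.

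Let $\beta:[0,1]\to[1,\infty]$ be a decreasing homeomorphism with $\beta(r_i)=\sqrt i$. Put $g_n=\beta\circ w_n$, so that $1\le g_1\le g_2\le\cdots$. Put $\varepsilon_n=100^{-n}$, and for $t\in\mathbb R$ define the open sets
$$E_n(t)=\{l\in L:g_n(l)<\infty,\ d(tg_n(l))<\varepsilon_n/10\}.$$
Since $\sqrt{i+1}-\sqrt i\to0$, every nonempty open $O$ meets $E_n(t)$ for infinitely many $n$. Hence $E(t)=\limsup_nE_n(t)$ is a dense $G_\delta$ set, for every $t$.

*Step 3.* Let $\Psi_n:\mathbb R\to\mathbb R$ be the continuous function that equals $j$ on $[j-\varepsilon_n,j+\varepsilon_n]$ for each $j\in\mathbb Z$ and is affine in between. Suppressing the argument $l$, put
$$\Phi_n(t)=\frac{\Psi_n(g_nt)}{g_n},\qquad \eta_n(t)=\frac{(\varepsilon_n-d(g_nt))^+}{g_n},\qquad \rho_n=\frac{\varepsilon_n}{g_n}.$$
Where $g_n=\infty$, set $\Phi_n(t)=t$ and $\eta_n=\rho_n=0$. Since $|\Phi_n(t)-t|\le\rho_n$ and $0\le\eta_n\le\rho_n$, these functions are jointly continuous on $\mathbb R\times L$. Also $\sum_{j>n}\rho_j\le\rho_n/99$.

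Fix $\sigma\in\{0,1\}$ and define
$$F_0(t)=t,\qquad F_n=F_{n-1}\circ\Phi_n+\sigma\eta_n.$$
The function $\eta_n$ is $1$-Lipschitz and vanishes off the intervals on which $\Phi_n$ is constant. By induction, $F_n$ has Lipschitz constant at most $\prod_{j\le n}(1-2\varepsilon_j)^{-1}<2$. Hence $|F_n-F_{n-1}|\le3\rho_n$. So $F_n$ converges uniformly to a jointly continuous function $F$ with
$$|F-F_n|\le\rho_n/33,\qquad |F(t)-t|\le1/33.$$
Then $f(t)=F(t,\cdot)$ is a nonconstant order Lipschitz curve in $C(L)\subset V$.

Fix $t$ and $l\in E_n(t)$. There is $z\in g_n^{-1}\mathbb Z$ with $|t-z|<\rho_n/10$. On $[z-\rho_n,z+\rho_n]$ we have
$$F_n(s)=F_{n-1}(z)+\sigma(\rho_n-|s-z|).$$

Let $\sigma=0$. For $j>n$ we have $F_j=F_n\circ\Phi_{n+1}\circ\dots\circ\Phi_j$, and the inner composition moves points by at most $\rho_n/99$. Hence $F$ is constant on $[t-\rho_n/2,t+\rho_n/2]$. Since $\pi^{-1}E(t)$ is comeager, the pointwise principle gives $f^\circ(t;\cdot)=0$ for every $t$. Thus (C) fails.

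Let $\sigma=1$. Then
$$F(t)-F(z\pm\rho_n)\ge\left(\tfrac9{10}-\tfrac2{33}\right)\rho_n>\tfrac45\rho_n,\qquad |t-(z\pm\rho_n)|\le\tfrac{11}{10}\rho_n.$$
For $l\in E(t)$, the difference quotients at $t$ therefore exceed $1/2$ and fall below $-1/2$ at arbitrarily small scales. By the pointwise principle, $f$ is not order differentiable at $t$. Since $t$ was arbitrary, (D) fails. ∎

**3.3. PROOFS FOR SECTION 2.3.** We need a lemma of Steinhaus type.

LEMMA 2. *For a free ultrafilter $\mathcal U$ on $\mathbb N$, the set $\{t\in[0,1):\lim_{j\to\mathcal U}d(j!\,t)=0\}$ is not Lebesgue null.*

PROOF. The set is the kernel of the homomorphism $\xi(t)=\lim_{j\to\mathcal U}j!\,t$ of $\mathbb R/\mathbb Z$. It suffices to show that it meets every compact set $A$ of positive measure.

Choose positive integers $n_1<n_2<\cdots$ such that
$$|A\setminus(A-s)|\le2^{-i-1}|A|/i!\qquad(0\le s\le1/n_i!).$$
For integers $0\le a<i$ put
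$$s_i(a)=\sum_{n_i\le j<n_{i+1}}\frac{\lfloor(j+1)a/i\rfloor}{(j+1)!}.$$
Since $\sum_{j\ge n}j/(j+1)!=1/n!$, we have $0\le s_i(a)\le1/n_i!$.

Call $x$ bad if, for some $i$ and some $a_1,\dots,a_i$, the point $x+\sum_{r<i}s_r(a_r)$ lies in $A$ but $x+\sum_{r\le i}s_r(a_r)$ does not. There are $i!$ choices of $(a_1,\dots,a_i)$, so the bad points have measure at most $|A|/2$. Take $x\in A$ that is not bad. As $A$ is closed, $x+s\in A$ for every infinite sum $s=\sum_is_i(a_i)$.

For $n_i\le j<n_{i+1}$ we have $d(j!\,s-a_i/i)\le1/(j+1)$. Choose the $a_i$ so that $a_i/i\to-\xi(x)$ modulo $1$. Then $\xi(x+s)=0$. ∎

PROOF OF THEOREM 3(a). By Proposition 2 it suffices to show that (R) fails when (M) fails.

Take $K=L$ and $(w_n)$ from Lemma 1(b). On the comeager set where all $w_n$ are positive, put $g_n(k)=n+\lceil1/w_n(k)\rceil$. This is strictly increasing in $n$. For $h:\mathbb N\to\mathbb N$ let
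$$R_h(k)=\{g_n(k):g_n(k)>h(n)\}.$$
Each set $\bigcup_{n\ge n_0}\{w_n<1/h(n)\}$ is open and dense, so $R_h(k)$ is infinite for quasi-all $k$.

Write $\subset^*$ and $\le^*$ for inclusion and inequality with finitely many exceptions. If $h\le^*h'$, then $R_{h'}(k)\subset^*R_h(k)$. Therefore
$$\mathcal F=\{A\subset\mathbb N:\text{ for some }h,\ R_h(k)\subset^*A\text{ for quasi-all }k\}$$
is a proper filter containing the cofinite sets.

The filter dichotomy implies near coherence of filters [2], under which every free ultrafilter has a finite-to-one image that is a P-point [1]. (A *P-point* is a free ultrafilter such that every bounded sequence converges along one of its members.) So there is a finite-to-one $p$ such that $p(\mathcal F)$ is either the cofinite filter or a P-point.

*Claim.* There are a nonempty clopen set $C\subset K$ and a nonnull set $S\subset[0,1)$, invariant under doubling modulo $1$, with the following property. For each $t\in S$ there is an infinite $B\subset\mathbb N$ such that

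(i) $d(j!\,t)\to0$ as $j\to\infty$ in $B$;

(ii) for every $h$, the set $p(R_h(k))$ meets $B$ for quasi-all $k\in C$.

Suppose first that $p(\mathcal F)=\mathcal U$ is a P-point. Take $C=K$ and let $S$ be the set in Lemma 2. For $t\in S$ choose $B\in\mathcal U$ satisfying (i), and let $h_1$ witness $p^{-1}B\in\mathcal F$. For quasi-all $k$, the set $R_{\max(h,h_1)}(k)$ is infinite and almost contained in $p^{-1}B$. This gives (ii).

Suppose next that $p(\mathcal F)$ is the cofinite filter. For infinite $B$, let $C(B,h)$ be the clopen set that differs by a meager set from
$$\{k:p(R_h(k))\cap B\text{ is infinite}\}.$$
It is nonempty, since otherwise $\mathbb N\setminus B\in p(\mathcal F)$. Say that $(B',h')$ refines $(B,h)$ if $B'\subset^*B$ and $h\le^*h'$. In that case $C(B',h')\subset C(B,h)$.

Every countable chain of pairs has a common refinement. If every pair had a refinement with a strictly smaller clopen set, we would get a strictly decreasing $\omega_1$-sequence of clopen sets. The strictly positive functional rules this out. So there is a pair $(B_0,h_0)$ all of whose refinements give the same set $C$.

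Then (ii) holds for every infinite $B\subset B_0$, since $C(B,h)\supset C(B,\max(h,h_0))=C$. Take
$$S=\{t\in[0,1):\liminf_{j\in B_0}d(j!\,t)=0\}.$$
This set has full measure, by Weyl's theorem that $(N_jt)$ is equidistributed modulo $1$ for almost all $t$ whenever the $N_j$ are distinct integers. The claim is proved.

Let $C_{nj}$ be the clopen set that differs by a meager set from $\{k\in C:p(g_n(k))=j\}$. For fixed $n$ these sets are disjoint. Pair $1_{C_{nj}}$ with each of the intervals making up $\{t\in[0,1):d(j!\,t)<4^{-n}\}$, whose total length is $2\cdot4^{-n}$. The first condition of Definition 3 holds with $u=1_C$ and $\theta=2/3$.

Given $t\in S$, take $B$ from the claim. By (i), and because $p$ is finite-to-one, there is $h$ such that
$$r>h(n),\ p(r)\in B\quad\Longrightarrow\quad d(p(r)!\,t)<4^{-n}.$$
By (ii), quasi-all $k\in C$ lie in some $C_{nj}$ with $d(j!\,t)<4^{-n}$. Thus we have a small cover of $S$. Since $S$ is not null, Proposition 1(b) shows that (R) fails. ∎

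PROOF OF THEOREM 3(b). The lattice consists of the bounded harmonic functions of a finitely additive random walk, in the spirit of the strategic measures of Dubins and Savage [5].

Let $m$ be a medial limit and let $\Gamma$ be the countable set of finite sequences of positive integers. Write $sj$ for the sequence $s$ followed by $j$. Define a positive operator $H$ on $\ell_\infty(\Gamma)$ by
$$(Hv)(s)=m\big((v(sj))_j\big).$$
Let $V=\{v:Hv=v\}$, with the pointwise order and the supremum norm.

*Order completeness.* Let $w$ be the pointwise supremum of a nonempty bounded subset of $V$. Then $w\le Hw$. Put $w^0=w$ and $w^{\alpha+1}=Hw^\alpha$, and take pointwise suprema at limit ordinals. This transfinite sequence is increasing and bounded. As $\Gamma$ is countable, it is constant from some countable ordinal on. Its final value is the least element of $V$ above $w$.

Thus $V$ is an order complete Banach lattice with unit $1$, say $V=C(K)$. A sum of the evaluations at the points of $\Gamma$, with positive summable weights, is a strictly positive functional.

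*Absence of order continuous functionals.* Let $e_{nj}$ be the indicator of the set of sequences whose $n$th term exists and is at most $j$. Since $m$ vanishes on $c_0$, we have $e_{nj}\in V$. An element of $V$ that is at least $1$ on all sequences of length at least $n$ is at least $1$ everywhere. Hence $e_{nj}\uparrow1$ in $V$ as $j\to\infty$.

On the other hand, $\sup_n(1-e_{nj_n})=1$ pointwise, for any choice of $(j_n)$. A positive order continuous functional $\ell$ therefore satisfies $\ell(1)\le\sum_n\ell(1-e_{nj_n})$. The right side can be made arbitrarily small, so $\ell=0$.

*The Fubini property.* Let $\phi$ be a bounded product measurable function on $\Omega\times K$. We show that, for every $s\in\Gamma$, the integrand on the left below is measurable and
$$\int[\phi(\omega,\cdot)](s)\,dP(\omega)=\Big[\int\phi(\omega,\cdot)\,dP(\omega)\Big](s). \tag{3.1}$$
This is clear for indicators of rectangles, and it is linear in $\phi$. By the monotone class theorem it suffices to pass to bounded increasing limits $\phi_n\uparrow\phi$.

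Let $w_\omega$ and $\bar w$ be the pointwise limits on $\Gamma$ of $[\phi_n(\omega,\cdot)]$ and $[\int\phi_n\,dP]$, respectively. For every countable ordinal $\alpha$, the function $\omega\mapsto w_\omega^\alpha(s)$ is measurable and
$$\int w_\omega^\alpha(s)\,dP=\bar w^\alpha(s).$$
This follows by induction, using monotone convergence at $0$ and at limit ordinals, and the defining property of $m$ at successors.

Choose a countable $\alpha$ with $\bar w^{\alpha+1}=\bar w^\alpha$. Each coordinate of $w_\omega^{\alpha+1}-w_\omega^\alpha$ is nonnegative and has integral zero. Hence, for almost all $\omega$, the function $w^\alpha_\omega$ is the supremum in $V$ of the elements $[\phi_n(\omega,\cdot)]$, which is $[\phi(\omega,\cdot)]$. Likewise $\bar w^\alpha=[\int\phi\,dP]$. This proves (3.1).

Apply (3.1) to $\phi=1_N$. The left side vanishes for all $s$ exactly when $N_\omega$ is meager for almost all $\omega$. The right side vanishes for all $s$ exactly when $N^k$ is null for quasi-all $k$. So $K$ has the Fubini property, and Proposition 2 gives (G). ∎

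The last assertion of Theorem 3 follows from (a), (b) and the consistency results quoted in Section 2.3.

**3.4. EXAMPLES.**

EXAMPLE 1. In $C[0,1]$ the failure of (C) can be seen directly. Let $Z\subset\mathbb R$ be closed, nowhere dense and $1$-periodic, with $|Z\cap[0,1]|=3/4$. Put
$$f(t)(s)=\int_s^{s+t}1_Z.$$
For fixed $t$, the function $f(\cdot)(s)$ is constant near $t$ for all $s$ in the dense open set where $s+t\notin Z$. Hence $\partial f\equiv\{0\}$, although $f(1)-f(0)=\frac34\mathbf 1$.

This affects optimality conditions. The mapping $g(t)=2f(t)-t\mathbf 1$ has, at every point, the same generalized gradient as the linear mapping $t\mapsto-t\mathbf 1$. Yet $g(t+1)=g(t)+\frac12\mathbf 1$, so the problem
$$\text{minimize }-t\quad\text{subject to }g(t)\le0$$
has a solution. Fritz John multipliers $\lambda\ge0$ and $\mu\ge0$ would satisfy $-\lambda-\mu(\mathbf 1)=0$, so both would vanish. Thus the Fritz John rule fails, although the generalized gradient of the constraint is a constant singleton. This does not conflict with [13, Theorem 2], whose hypotheses involve the contingent cone of the feasible set.

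EXAMPLE 2. Talagrand [17] constructed a complete Boolean algebra that carries a strictly positive continuous submeasure but is not a measure algebra. The space $L_0$ over this algebra, with convergence in submeasure, satisfies hypothesis (b) of Theorem 2 and fails (M). It therefore fails all six properties.

EXAMPLE 3. Some hypothesis on $V$ is needed in Theorem 2. In the lattice $\ell_\infty(\mathbb R)$ of all bounded functions on $\mathbb R$, suprema are pointwise, so (MV) holds. However, the curve $f(t)(s)=|t-s|-|s|$ is nowhere order differentiable, so (D) and (M) fail.

## 4. Summary

Order completeness of the range is enough to define a nonempty generalized gradient, but it does not ensure that this gradient controls the mapping. In an order complete lattice, the mean value theorem holds exactly when $[0,1)$ has no small cover. For separable Banach lattices, and for order complete metrizable Daniell lattices with a normal cone, the mean value theorem, Rademacher's theorem and Clarke's formula are all equivalent to (M).

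For order complete lattices with a strictly positive functional, the equivalence of Rademacher's theorem with (M) is independent of ZFC. Theorem 3(a) concerns differentiability almost everywhere. We have not determined whether the filter dichotomy also makes (D) or (MV) equivalent to (M) in that class.
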